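# When Recombining Objects Replaces Experiments: A Complete Criterion for Relational Causal Models with Top-Down Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that sees the same kinds of objects in ever new combinations can sometimes learn the effect of an intervention without performing it. We determine exactly when, for a class of relational structural causal models (Ejaz & Bareinboim, 2026) with unobserved confounding across objects. In this class, attributes are finite-valued and form an acyclic graph. Mechanisms are arbitrary symmetric functions of directly related objects, with output probabilities bounded away from zero. Each object has one hidden state that may affect related objects of lower type, while observed causes may act in any direction.

We define a graphical property of attributes, being *trapped*, that can be checked in polynomial time. If an attribute is not trapped, the observational distributions of all skeletons determine its effects in every skeleton, even where do-calculus fails on the ground graph. If it is trapped, one of its effects stays undetermined even after all experiments on all other attributes. The trapped attributes are therefore the unique minimal set that must be manipulated to learn every interventional distribution. Finally, we show that finitely many skeletons do not suffice in general, and that deciding identifiability of a single marginal query is NP-hard.

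## 1 Introduction

A pedestrian presses a button, the light changes, the pedestrian crosses, and a car brakes. Glare at the junction, which nobody records, affects both pedestrian and driver. Watching this one arrangement for ever will not reveal what the driver would do if the pedestrian were told to cross. But the world offers other arrangements, with more pedestrians, fewer cars, or several signals, and the same mechanisms operate in all of them.

This raises two problems. The first is to decide which experiments such variety can replace. Ejaz and Bareinboim (2026) made the problem precise with relational structural causal models (RSCMs), in which one set of mechanisms generates the data for every combination of objects. They show that unconfounded conditionals transfer between combinations with matching support, and that identification in the ground graph is sufficient. They also give a necessary condition for queries about one object. These results leave the junction undecided, and their neural algorithm assumes that distinct objects are unconfounded.

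The second problem is that adding objects changes the system. Replication is the classical remedy for a shared confounder: many pedestrians at one signal reveal how its glare affects them (Chernozhukov et al., 2013; Jensen et al., 2020; Weinstein & Blei, 2024). Yet the signal also responds to its pedestrians, and its response to a thousand of them need say nothing about its response to one.

**Contributions.** We solve both problems for RSCMs with direct relations, finite acyclic attributes, one shared hidden state per object, top-down confounding, and uniform overlap (Sec. 2). The data are the distributions of all skeletons, with no cardinality constraints.

1. **A complete criterion.** In Sec. 3, we show that all effects of a set of attributes are identifiable if and only if each of its trapped members can be manipulated (Thm. 3.4). This extends the criterion of Tian and Pearl (2002) to relational models and yields the unique minimal set of attributes to manipulate (Cor. 3.5).
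2. **Identification by recombination.** In Sec. 4, we give three operations that together achieve identification. They require no rank condition, no bound on hidden states, and no relation between mechanisms at different neighborhood sizes.
3. **Limits.** In Sec. 5, we show that unboundedly large skeletons can be necessary, and that the problem for a single marginal query is NP-hard.

Related work is discussed in Appendix A. All proofs are in Appendix B.

## 2 Preliminaries

**Objects and relations.** A schema has finitely many object types, attributes of those types, and binary relations. A relation has two *ports*, $r$ and its reverse $\bar r$, which coincide if it is symmetric. Each port belongs to one type and leads to the type at the other end.

A *skeleton* $\rho$ is a finite set of typed objects and links. No object is linked to itself, and two objects share at most one link. Every such skeleton is allowed. We write $N_r(o)$ for the neighbors of $o$ on port $r$.

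**Relational structural causal models.** Each type has finitely many independent exogenous variables, with values in standard Borel spaces. Each object carries independent copies of them. One is the *hidden state* $H$, and the others are *local*.

The graph $\mathcal G$ lists the inputs of each attribute $A$:

- a set $\mathrm{Pa}(A)$ of attributes of the same object;
- some exogenous variables of the same object;
- for each port $r$, a set $\mathrm{Pa}_r(A)$ of attributes of the neighbors;
- for some ports $r$, the hidden states of the neighbors.

In the last case $A$ *taps* $r$, and $r$ is a *tapped* port. We say $A$ *reads* $r$ if it taps $r$ or $\mathrm{Pa}_r(A)\ne\emptyset$.

Inputs from neighbors arrive as multisets, and no aggregator is declared. Each attribute also has private noise. Integrating it out gives a kernel $K_A$ shared by all objects of the type. For $\mathbf v$ consistent with $\mathbf x$,

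$$P_\rho(\mathbf v\mid do(\mathbf x))=\mathbb E\prod_{o.A\notin\mathbf X}K_A(v_{o.A}\mid\text{inputs of }o.A).\tag{1}$$

**Assumptions.** Every model in this paper satisfies the following.

- **(I) Finite and acyclic.** Each attribute has a fixed finite domain with at least two values. The parent relation on attributes is acyclic.
- **(II) Top-down confounding.** The types are totally ordered, and every tapped port leads to a strictly higher type.
- **(III) Overlap.** There is an $\varepsilon>0$, depending on the model, such that $K_A\ge\varepsilon$ for all attributes, values and inputs.

Assumption (II) restricts only hidden states. Observed attributes may affect higher types, lower types, and peers. It implies that the reverse of a tapped port is untapped.

**Example 1 (Junction with feedback).** Signals are higher than pedestrians and cars, and $\mathsf{Sig}.H$ is the glare. A pedestrian presses the button ($\mathsf{Ped}.A$). The light $\mathsf{Sig}.W$ responds to the presses of its pedestrians. Crossing, $\mathsf{Ped}.X$, depends on the pedestrian's own press and on the light. Braking, $\mathsf{Car}.B$, depends on the light and on the crossings in the car's path.

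The attributes $A$, $X$ and $B$ all tap the signal. With one object of each type, the ground graph contains both $p.X\to c.B$ and $p.X\leftrightarrow c.B$. Hence do-calculus cannot identify $P(c.B\mid do(p.X))$. $\square$

## 3 Defining and Characterizing Learnable Interventions

We use relational identification (Ejaz & Bareinboim, 2026, Def. 4.2), with every skeleton as a source and with (III) as the positivity condition.

**Definition 3.1 (Learnability).** Let $\mathcal Z$ be a set of *manipulable* attributes. Two models for $\mathcal G$ *agree on the data* if they give the same distribution in every skeleton, under every intervention on instances of $\mathcal Z$, including the empty one. A query is *identifiable* if any two such models agree on it.

A set $\mathcal X$ of attributes is *learnable from $\mathcal Z$* if $P_\rho(\mathbf V\mid do(\mathbf x))$ is identifiable for every skeleton $\rho$ and every intervention on instances of $\mathcal X$.

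The case $\mathcal Z=\emptyset$ is passive observation.

### 3.1 Defining Trapped Attributes

For a type $O$, let $\Gamma_O^\emptyset$ be the undirected graph whose vertices are its attributes and $H$. Two attributes are adjacent if they share a local exogenous variable. An attribute is adjacent to $H$ if it takes its own object's hidden state as input. For a tapped port $r$ of $O$, let $\Gamma_O^r$ additionally join every two attributes that tap $r$.

**Definition 3.2 (Watchers and modes).** We proceed from the highest type downward. Let $r$ be a tapped port leading to $T$. A *watcher* of $r$ is an attribute of $T$ that reads $\bar r$ and is connected to $H$ in $\Gamma_T^m$ for some mode $m$ of $T$. The port is *watched* if it has a watcher. The *modes* of a type are $\emptyset$ and its watched ports.

Intuitively, a watcher is confounded with a hidden state and notices how many objects are exposed to it. One cannot keep the watcher's mechanism while replicating those objects.

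**Definition 3.3 (Trapped attribute).** An attribute $X$ of type $O$ is *trapped* if one of the following holds.

- **(a) Own child.** In some mode $m$, $X$ is connected in $\Gamma_O^m$ to an attribute $Y$ with $X\in\mathrm{Pa}(Y)$.
- **(b) Child below.** In some mode $m$, $X$ is connected to $H$ in $\Gamma_O^m$. In addition, some type $L$ has a port $s$ leading to $O$ and an attribute $Y$ with $X\in\mathrm{Pa}_s(Y)$, whose component in $\Gamma_L^\emptyset$ contains a tapper of $s$.
- **(c) Child above.** For some port $r$ and some watcher $Y$ of $r$, we have $X\in\mathrm{Pa}_{\bar r}(Y)$, and $X$ is connected in $\Gamma_O^r$ to a tapper of $r$ other than $X$.

### 3.2 The Criterion

**Theorem 3.4 (Complete criterion).** Consider the models of Sec. 2, under (I)–(III). A set $\mathcal X$ is learnable from $\mathcal Z$ if and only if every trapped attribute in $\mathcal X$ belongs to $\mathcal Z$.

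If $X\notin\mathcal Z$ is trapped, identification already fails for an intervention on one instance of $X$, in a skeleton with at most one object of each type.

So all effects of an attribute can be learned either by passive observation, or only by manipulating that attribute itself.

**Corollary 3.5 (Minimal experiments).** Under the same assumptions, all interventional distributions of all skeletons are identifiable if and only if $\mathcal Z$ contains every trapped attribute. This set is computable in time polynomial in the size of $\mathcal G$.

**Example 2 (Criterion for the junction).** In Ex. 1 no port is watched and nothing is trapped. Passive observation determines every interventional distribution in every traffic scene.

Now let the light also depend on the glare. Then $W$ is trapped by (b). It is also a watcher of the pedestrians' port, so $A$ is trapped by (a). Crossing remains untrapped, so its effect on braking is still identifiable without experiments. Learning everything requires experiments on exactly $A$ and $W$. $\square$

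Without relations, only (a) applies. The theorem then gives the condition of Tian and Pearl (2002): no bidirected path joins $X$ to one of its children.

## 4 Identification by Recombination

We now describe the operations behind the sufficiency half of Thm. 3.4.

### 4.1 Phantom Neighbors

A symmetric function of many independent inputs depends little, on average, on any one of them. An object can therefore be given a neighbor that it sees but barely influences: link that neighbor to many other objects too.

**Lemma 4.1 (Phantoms).** Take a skeleton, an intervention on instances of $\mathcal Z$, and an assignment of values. On any untapped ports, add finitely many *phantom* value vectors to the multisets that the objects see. Models that agree on the data give the same value to expression (1) with these enlarged inputs.

Phantoms let us keep the multiset on a port fixed while its real neighbors change. They also explain the words "other than $X$" in Def. 3.3(c).

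### 4.2 Replication

**Example 3 (Replication).** Keep only $\mathsf{Ped}.A\to\mathsf{Ped}.X$ from Ex. 1, with one signal. Write $\alpha(H)=P(A=1\mid H)$ and $f(H)=P(X=1\mid A=1,H)$. Since $\sum_{j\ge0}\alpha(1-\alpha)^j=1$,

$$P(X=1\mid do(A=1))=\mathbb Ef=\sum_{j\ge0}P(p_0.A=p_0.X=1,\ p_1.A=\dots=p_j.A=0).$$

The $j$th term is observed in a skeleton with $j+1$ pedestrians. $\square$

To generalize this, we need expressions more flexible than (1). For an integer $N$, the *standard multiset* on a port holds $N$ copies of every value vector.

**Definition 4.2 (Network).** A *network* is a finite set of typed objects, each *working* or *idle*, and each with a vector $v_o$ of attribute values. A working object $o$ also has:

- a second vector $v'_o$, and a set $I_o\subseteq\mathcal Z$ of switched-off attributes;
- for each tapped port $r$, a set $N_r(o)$ of objects of the appropriate type to which it *points*, these sets being disjoint;
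- for each untapped port $s$, a multiset $W_s(o)$ of value vectors.

We require two conditions.

- **(N1)** If $t$ is working, the vectors $v_o$ of the objects pointing to $t$ through $r$ form a sub-multiset of $W_{\bar r}(t)$.
- **(N2)** If $v'_o(X)\ne v_o(X)$, then $X$ is untrapped. If, in addition, $X$ is the only tapper of $r$, then all of $N_r(o)$ is idle.

The *value* of the network is

$$\mathrm{val}_N=\mathbb E\Big[\prod_{o\text{ working}}\ \prod_{A\notin I_o}K_A(v'_o(A)\mid\text{inputs})\prod_{o\text{ idle}}g_o(H_o)\Big].$$

The inputs take their attribute values from the unprimed vectors and the multisets $W_s$. The factor $g_o(H)$ is the probability of $v_o$, given $H$, for an object that has no neighbors on tapped ports and sees the standard multiset on untapped ports.

A network is *settled* if, for any two models that agree on the data, the difference of their values tends to zero as $N\to\infty$.

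A pointer is *hard* if its port is watched and its target is working. A hard pointer is *bad* if its source also points to another working object.

**Lemma 4.3 (Replication).** Every network without bad pointers is settled.

### 4.3 Stretching

Def. 3.3 uses one watched port at a time. The next example shows why.

**Example 4 (Stretching).** Let $O$ have watched ports $r_1,r_2$. Their watchers $B_1,B_2$ depend on their own hidden states and on an unconfounded root attribute of $O$. Let $A_1$ tap $r_1$, let $A_2$ tap both ports, and let $A_3$ tap $r_2$. Let $X$ cause $A_3$ and share a local confounder with $A_1$.

In the skeleton $t_1 - o - t_2$, a probability under $do(x)$ has the form $\langle u,Sv\rangle$. Here $u$ collects the kernels of $B_1,A_1$, and $v$ collects those of $B_2,A_3$. The operator $S$ has the kernel of $A_2$. Replicating $o$ would change the mechanisms of the watchers.

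Instead, observe $t_1-o_1-t_2'-o_2-t_1'-o_3-t_2$. Record the watchers at the two ends and $A_2$ everywhere. Record $A_1$ only at $o_1$, and $X,A_3$ only at $o_3$. The recorded $X$ is now unconfounded, so we obtain $\langle u,SS^*Sv\rangle$. Longer paths give $\langle u,(SS^*)^jSv\rangle$ for all $j\ge1$, and these determine the missing term $j=0$. $\square$

**Lemma 4.4 (Stretching).** Every network is settled.

## 5 Limits of Recombination

Thm. 3.4 uses infinitely many sources and concerns all effects of an attribute at once. Both features matter.

**Proposition 5.1 (Finitely many skeletons do not suffice).** In Ex. 3, nothing is trapped. Yet for every finite set of skeletons, two models satisfying (I)–(III) agree on their observational distributions and disagree on $P(X=1\mid do(A=1))$.

The same example shows that (III) cannot be replaced by positivity of the observed distributions. If $\alpha(H)=0$ with probability one half, the data do not constrain $f$ on that event.

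**Theorem 5.2 (Single queries are hard).** For the models of Sec. 2, deciding whether a given $P_\rho(\mathbf Y\mid do(\mathbf x))$ is identifiable is NP-hard. This holds with $\mathcal Z=\emptyset$, binary attributes, two types, and four target objects.

## 6 Conclusions

For the RSCMs of Sec. 2, we characterized which interventions can be learned from varying combinations of objects (Thm. 3.4) and which experiments remain necessary (Cor. 3.5). We also established two limits of this approach (Prop. 5.1, Thm. 5.2).

The sufficient condition passes to submodels, such as those with declared aggregators, where it need not be necessary. The results give no sample complexity. They do not cover general counterfactuals, multi-link constraints, relation attributes, cardinality constraints, or objects that read one another's hidden states.

# Appendices

## A Background and Related Works

**Fixed graphs.** Tian and Pearl (2002) characterized when the effect of one variable on all others is identifiable. We use their factorization into confounded components. Shpitser and Pearl (2006) characterized arbitrary interventional queries, and our counterexamples adapt their parity constructions. Sherman and Shpitser (2018) treat dependent units in a given graph. None of these results uses mechanisms shared across skeletons.

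**Repeated units.** The replication in Ex. 3 is a known idea, related to panel bounds (Chernozhukov et al., 2013) and object conditioning (Jensen et al., 2020). The closest work is that of Weinstein and Blei (2024). They give sufficient conditions for nested data with infinitely many subunits, assuming that unit-level mechanisms converge in that limit. Our targets are finite and our mechanisms need not converge, which is why watchers obstruct identification.

Guo et al. (2024) study effects in exchangeable data. Rabel and Runge (2026) give a sound procedure for general symmetries and pose its completeness as a set of conjectures.

**Tools.** Lemma 4.1 uses the projection of Hoeffding (1948). Stretching was suggested by the edge subdivision and spectral argument of Borgs et al. (2010). Its approximating polynomial is that of Landweber (1951).

## B Proofs

Throughout, $\eta=\varepsilon^d$, where $d$ is the largest number of attributes of a type. When comparing two models, we use the smaller of their two constants $\varepsilon$.

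### B.1 Proofs for Sec. 4

**Proof of Lemma 4.1.** Consider a phantom $b$ on the untapped port $s$ of $o$. Add a real neighbor $q$ on that port. Link $q$ through $\bar s$ to $n$ new objects of the type of $o$, which have no other links. Fix the attributes of $q$ at $b$, and sum over the attributes of the $n$ new objects.

Since $s$ is untapped, no other object reads the exogenous variables of $q$. Write $z$ for the pair (value vector, hidden state) of a neighbor of $q$. With $b$ fixed, the kernels of each new object define a probability law $\mu$ for its $z$, and

$$\mu(a,dH)\ge\eta\,P(dH)\quad\text{for every value vector }a.$$

The kernels of $q$, integrated over its exogenous variables, give a symmetric function $f(z_0,\dots,z_n)\in[\eta,1]$. So the added objects contribute to (1) the factor

$$\phi_n(z_o)=\int f(z_o,z_1,\dots,z_n)\,d\mu^{\otimes n}.$$

Its mean $c_n=\int\phi_n\,d\mu\ge\eta$ is the probability of $b$ at the center of a star with $n+1$ leaves. It is therefore the same in both models.

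Under $\mu^{\otimes(n+1)}$, the functions $\phi_n(z_i)-c_n$ are projections of $f$ onto mutually orthogonal subspaces. Hence $\mathrm{Var}_\mu(\phi_n)\le1/(n+1)$, and for every $a$,

$$\mathbb E_H\,|\phi_n(a,H)-c_n|^2\le\frac1{\eta(n+1)}.$$

Thus $\phi_n/c_n$ is bounded by $1/\eta$ and tends to $1$ in $L^2$.

Do this for every phantom, and divide the resulting probability by the product of the constants $c_n$. The quotient is the same in both models. It converges to the expression in the lemma. $\blacksquare$

Applying the lemma to a single object shows that $\mathbb E g_o$ is the same in both models, for every $N$. Also, $\eta\le g_o\le1$.

**Proof of Lemma 4.3.**

*Proof idea.* We split each object into its confounded components and realize each component by a whole object. This introduces unwanted attributes. We measure their likelihood on clones and divide it out.

*Step 1: a skeleton.* Give a working object $o$ of type $O$ the mode $m(o)=r$ if it has a hard pointer through $r$, and $m(o)=\emptyset$ otherwise. This is well defined because no pointer is bad.

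For each component $C$ of $\Gamma_O^{m(o)}$, create an object $(o,C)$ of type $O$, called a *part*. Its attributes in $C$ are *main*, and the others are *spare*. The part with $H\in C$ is the *core* of $o$. Keep the idle objects.

Assign the values $v'_o$ to main attributes, and $v_o$ to spare attributes and idle objects. Intervene on the main attributes in $I_o$.

For each part $(o,C)$, each tapped port $r$, and each $t\in N_r(o)$, add one link:

- If $C$ contains a tapper of $r$, link the part to $t$ when $t$ is idle, and to the core of $t$ otherwise.
- If it does not, link the part to a new idle copy of $t$.

A hard pointer produces exactly one link between parts, since all tappers of its port lie in one component. Call this link hard.

Call an untapped port $s$ of a part $(o,C)$ *live* if a main attribute reads it. If a live port has real neighbors, then the part is a core and the reader is a watcher. All links on that port are then hard. By (N1), they account for a sub-multiset of $W_s(o)$. Supply the rest of $W_s(o)$ as phantoms.

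On every other untapped port, including those of idle objects, add phantoms to complete the standard multiset. This is possible for large $N$.

*Step 2: main kernels see the right values.* Suppose $X$ is main at a part $p$ of $o$, and $v'_o(X)\neq v_o(X)$. By (N2), $X$ is untrapped. We claim that no main attribute $Y$ reads $p.X$.

- If $Y$ is at $p$, then Def. 3.3(a) holds.
- Suppose $Y$ is at a lower part linked to $p$ through $s$. Then $p$ is a core, and the component of $Y$ contains a tapper of $s$. No pointer is bad, so the lower part has mode $\emptyset$ or $s$. A shortest path from $Y$ to a tapper of $s$ therefore lies in $\Gamma^\emptyset$, and (b) holds.
- Suppose $Y$ is at a higher part, linked from $p$ through $r$. Then $Y$ is a watcher and the link is hard. Since (c) fails, $X$ is the only tapper of $r$. By (N2), all of $N_r(o)$ is idle.

Each case is a contradiction, which proves the claim.

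Let $F\in[0,1]$ be the product of the non-intervened main kernels and all factors $g$. Each exogenous variable of $o$ is used by main kernels at no more than one of its parts. Hence

$$\mathbb EF=c_N\,\mathrm{val}_N,$$

where $c_N$ is the product of $\mathbb Eg$ over the new idle objects. The constant $c_N$ is the same in both models and is bounded below independently of $N$.

*Step 3: the spare factor.* A spare attribute shares no exogenous variable of its own part with any main attribute. It does not tap a hard link either. Integrate the spare kernels over the exogenous variables that they use at their own parts. This gives a function $h(\mathbf H)$ of the hidden states at the upper ends of non-hard links. The likelihood of the whole assignment is $\mathbb E[Fh]$.

A *clone* is a new copy of all the parts, with the same interventions. Hard links are copied inside the clone. Every other link runs from the copy of its lower end to its *original* upper end. Live ports keep their phantoms. All other untapped ports, in both the clone and the original, are again completed to the standard multiset.

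The upper end of a non-hard link is never live, so adding clones changes no factor of the original.

Given $\mathbf H$ and the original values, a clone is an ordinary acyclic causal model. Let $\pi=\pi(\cdot\mid\mathbf H)$ be the law of its $D$ non-intervened variables. Each entry of $\pi$ is at least $\varepsilon^D$.

Inside the clone, main and spare variables share no exogenous variable. So the probability of each initial segment of a topological order is a main factor times a spare factor. Writing $a$ for the assignment of Step 1 and telescoping gives

$$h(\mathbf H)=\Psi(\pi):=\prod_{y\text{ spare}}\pi(a_y\mid a_{<y}).$$

The function $\Psi$ depends on neither $N$ nor the model. It is continuous and positive on the compact set of laws with entries at least $\varepsilon^D$.

*Step 4: division.* Fix $\delta>0$. By the Weierstrass theorem there is a polynomial $R$ with $|\Psi R-1|\le\delta$ on that set. Therefore

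$$\big|\mathbb E[Fh\,R(\pi)]-\mathbb EF\big|\le\delta.$$

A monomial $\pi(a_1)\cdots\pi(a_j)$ is realized by $j$ clones with values $a_1,\dots,a_j$. The degree of $R$ does not depend on $N$, so all standard multisets can be completed when $N$ is large. Lemma 4.1 then shows that $\mathbb E[Fh\,R(\pi)]$ is the same in both models.

Their values of $c_N\mathrm{val}_N$ thus differ by at most $2\delta$ for all large $N$. Since $\delta$ was arbitrary, the network is settled. $\blacksquare$

**Proof of Lemma 4.4.**

*Proof idea.* We replace a bad pointer by a chain of copies whose last pointer is not bad. A linear combination of such chains approximates the original.

For each type, count the bad pointers whose target has that type. Order these count vectors lexicographically, starting from the highest type. This order is well founded, and we use induction on it. Lemma 4.3 is the base case.

*Step 1: an operator.* Take a bad pointer from $o$ to $t$. Let $\Lambda$ consist of $o$ and all objects from which $o$ can be reached along pointers. All these objects are working. No object outside $\Lambda$ points into it. By (II), every member other than $o$ has a lower type than $o$.

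Let $E$ be the set of objects outside $\Lambda\cup\{t\}$ to which $\Lambda$ points, and let $p$ be the tuple of their hidden states. Integrating the factors of $\Lambda$ over its exogenous variables gives a function $k(H_t,p)\in[0,1]$ that does not depend on $N$. Thus

$$\mathrm{val}_N=\mathbb E[k(H_t,p)\,F],$$

where $F\in[0,1]$ is the product of the remaining factors.

Let $g$ be the factor of an idle copy of $t$, and let $\gamma(p)$ be the product of the factors of idle copies of $E$. Then $\gamma_0\le\gamma\le1$, where $\gamma_0=\eta^{|E|}$. On $L^2(g\,dP)$, with norm $\|\cdot\|_g$, define

$$(Gf)(h)=\mathbb E_{h',p'}\big[k(h,p')\,\gamma(p')\,k(h',p')\,g(h')\,f(h')\big].$$

This operator is self-adjoint and satisfies $0\le G\le I$.

*Step 2: powers of $G$ are networks.* For $j\ge1$, create idle copies $t_1,\dots,t_j$ of $t$, and put $t_{j+1}=t$. Redirect all pointers from $\Lambda$ to $t$ so that they end at $t_1$.

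For each $i\le j$, add a new idle copy of $E$ and two copies of $\Lambda$ that point to it in place of $E$. In place of $t$, one copy points to $t_i$ and the other to $t_{i+1}$. Conditions (N1) and (N2) are preserved. The new value is

$$\mathrm{val}^{(j)}_N=\mathbb E\big[(G^jk(\cdot,p))(H_t)\,F\big].$$

The pointers from $\Lambda$ to $t$ have been replaced one for one by pointers from the last copy. The copy of the chosen pointer is not bad, because all other pointers of $o$ end in $E$. No pointer that was not bad becomes bad, and neither does its replacement.

All other new hard pointers lie inside copies of $\Lambda$, so their targets have lower type than $t$. The count vector has decreased. By induction, each new network is settled.

*Step 3: approximation, uniformly in $N$.* The binomial theorem and the Cauchy–Schwarz inequality give

$$\Big|\mathrm{val}_N-\sum_{j=1}^m(-1)^{j+1}\binom mj\mathrm{val}^{(j)}_N\Big|^2\le\eta^{-1}\,\mathbb E_p\|(I-G)^mk(\cdot,p)\|_g^2.\tag{2}$$

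Here we used that $H_t$ and $p$ are independent.

Let $S:L^2(P_p)\to L^2(g\,dP)$ be the integral operator with kernel $k$. Since $SS^*\le G/\gamma_0$,

$$\|(I-G)^mS\|^2\le\gamma_0^{-1}\max_{0\le x\le1}x(1-x)^{2m}\le\frac1{2m\gamma_0}.$$

Fix an orthonormal basis $(\varphi_i)$ of $L^2(P_p)$. For every $n$,

$$\mathbb E_p\|(I-G)^mk(\cdot,p)\|_g^2=\sum_i\|(I-G)^mS\varphi_i\|_g^2\le\frac n{2m\gamma_0}+\sum_{i>n}\|S\varphi_i\|^2_{L^2(P)}.$$

The last sum does not depend on $N$. It tends to zero as $n\to\infty$, because $k$ is square integrable.

So in each of the two models, the error in (2) tends to zero as $m\to\infty$, uniformly in $N$. The coefficients are the same in both models, and the approximating networks are settled. Hence the original network is settled. $\blacksquare$

### B.2 Proofs for Sec. 3

**Proof of Theorem 3.4, sufficiency.** Fix $\rho$, an intervention $do(\mathbf x)$ on instances of $\mathcal X$, and a consistent assignment $\mathbf v$. Regard the objects of $\rho$ as working objects, with their actual values and neighborhoods.

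Switch off the intervened variables whose attribute is in $\mathcal Z$. The remaining intervened variables are untrapped. Give them arbitrary primed values $\mathbf x'$, and put $v'=v$ elsewhere. Whenever one of these remaining variables $o.X$ is the only tapper of a port $r$, replace $N_r(o)$ by new idle copies.

This is a network. Summing its value over $\mathbf x'$ removes the kernels of the remaining intervened variables. After that, no kernel reads an idle hidden state. Hence

$$\sum_{\mathbf x'}\mathrm{val}_N=P_\rho(\mathbf v\mid do(\mathbf x))\prod_{o\text{ idle}}\mathbb Eg_o.$$

The product is the same in both models and is bounded below independently of $N$. By Lemma 4.4, the two left sides differ by a quantity that tends to zero. So the two interventional probabilities are equal. $\blacksquare$

**Proof of Theorem 3.4, necessity.**

*Proof idea.* We build two models that differ in one sign. Whenever this sign could affect the data, it multiplies a variable whose mean is zero given $X=+1$. Under $do(X=+1)$, that mean is not zero.

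Let $X\notin\mathcal Z$ be a trapped attribute of type $T_0=O$, and let $Y$ be its child in Def. 3.3. We use values $\pm1$. For larger domains, divide each domain into two nonempty classes and draw uniformly within the chosen class.

*Step 1: paths.* In the mode graph that witnesses the trap, take a shortest path from $X$ to:

- $Y$, in case (a);
- $H$, in case (b);
- a tapper of $r$ other than $X$, in case (c).

Call an edge *added* if it is not in $\Gamma^\emptyset$. The tappers form a clique, so a shortest path has at most one added edge.

If this path has none and we are not in case (c), put $k=0$. Otherwise, let $r_1$ be the mode's port and $T_1$ the type it leads to. Let $Y_1$ be a watcher of $r_1$, taking $Y_1=Y$ in case (c).

Take a shortest path from $H$ to $Y_1$ in a mode of $T_1$ that connects them, and let $B_1$ be its first attribute. If this path has an added edge, let $r_2$ be that mode's port and repeat. The types increase, so the process ends at some $T_k$ whose path has no added edge.

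In case (b), also take a shortest path in $\Gamma_L^\emptyset$ from a tapper of $s$ to $Y$. All these paths belong to different types.

*Step 2: a tree.* Form a tree on the attributes of these paths. Its *horizontal* edges are the non-added edges between attributes, with any interior segment $A-H-A'$ shortened to $A-A'$. Its *vertical* edges are as follows.

- Replace an added edge $A-A'$ of type $T_{i-1}$ by $A-B_i$ and $A'-B_i$.
- In case (c), if the path of $O$ has no added edge, join its last attribute to $B_1$.
- In case (b), join the last attribute on the path of $O$ to the chosen tapper of $s$.

The attribute $X$ is a leaf. The ends of each edge have a common exogenous input. For a vertical edge, this is the upper object's hidden state.

*Step 3: two models.* For each edge not incident to $X$, give that exogenous variable a new independent uniform sign, called a *pad*. For the edge of $X$, give it an independent pair of signs $(e,w)$, with $e$ uniform and $\mathbb E[w\mid e]=\tfrac14-\tfrac e2$. Then

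$$\mathbb Ew=\tfrac14,\qquad\mathbb E[w(1+e/2)]=0.\tag{3}$$

In $\mathcal M^+$, the conditional mean of each tree attribute is one half times the product of the signs on its edges. On their common edge, $X$ uses $e$ and its tree neighbor uses $w$. The mean is set to zero unless every applicable condition below holds.

- The lower end of a vertical edge has exactly one neighbor on the relevant port. That neighbor supplies the sign.
- $Y_i$ has exactly one neighbor on $\bar r_i$.
- For $Y$, every instance of $X$ that it reads in the manner named in Def. 3.3 equals $+1$.

All other attributes are fair coins. Obtain $\mathcal M^-$ by negating the mean of $Y_k$ if $k\ge1$, and that of $Y$ if $k=0$. Both models follow $\mathcal G$ and have kernels at least $1/4$.

*Step 4: the models disagree on an effect.* Take one object of each type used, linked through $r_1,\dots,r_k$ and, in case (b), through $s$. Let $n$ be the number of tree attributes other than $X$. Under $do(X=+1)$, their product has mean $\pm2^{-n}\mathbb Ew$ in $\mathcal M^\pm$, because every pad occurs twice. By (3), these means differ.

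*Step 5: the models agree on the data.* Fix any skeleton, any intervention that avoids instances of $X$, and any assignment. Each non-intervened instance $y$ of a tree attribute other than $X$ contributes $(1+v_y\theta_y)/2$ to (1), where $\theta_y$ is its conditional mean. Expand these factors. Call $y$ *active* in a term if it contributes $v_y\theta_y$.

In a nonzero term, every copy of a pad occurs an even number of times, and all conditions of active variables hold. Suppose that a nonzero term changes sign between the models.

First let $k\ge1$. Then $Y_k$ is active at some object $t_k$. The horizontal pads force all tree attributes of $T_k$ to be active there.

Suppose all tree attributes of $T_i$ are active at $t_i$. The condition on $Y_i$ gives $t_i$ exactly one neighbor $t_{i-1}$ on $\bar r_i$. The pads in the hidden state of $t_i$ force the lower ends of the corresponding vertical edges, other than $X$, to be active at $t_{i-1}$. The horizontal pads then activate all tree attributes of $T_{i-1}$ other than $X$.

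By induction we reach $o=t_0$. In cases (a) and (c), an active $Y$ reads $o.X$. In case (b), the pad on the edge to $L$ forces an active tapper at some lower neighbor of $o$, and the horizontal pads activate $Y$ there. In every case, $o.X=+1$.

An active tapper other than $X$ also ensures that $t_1$ is the only $r_1$-neighbor of $o$. So $o.X$ reads one copy of $e$, which no other instance of $X$ reads. The matching copy of $w$ occurs exactly once. By (3), the term is zero, a contradiction.

Now let $k=0$. In case (a), an active $Y$ activates the whole path other than $X$ at its object, and the same contradiction follows.

In case (b), an odd number of instances of $Y$ are active. Each activates the path of $L$ at its object, which therefore has exactly one $s$-neighbor. So some object $o$ has an odd number of these neighbors, and $o.X=+1$.

If the vertical edge ends at $X$, the copy of $w$ at $o$ occurs to an odd power. Otherwise, its pad activates the path at $o$, and $w$ occurs once. Since $w^2=1$, (3) again makes the term zero.

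No nonzero term changes sign, so the models agree on the data. $\blacksquare$

**Proof of Corollary 3.5.** Apply Thm. 3.4 with $\mathcal X$ the set of all attributes. Defs. 3.2 and 3.3 need only the connected components of one graph per type and one per tapped port. These can be processed from the highest type downward in polynomial time. $\blacksquare$

### B.3 Proofs for Sec. 5

**Proof of Proposition 5.1.** Suppose no signal in the given skeletons has more than $m$ pedestrians. Let $H$ take values in a set of $m+2$ points of $[1/4,3/4]$. For a pedestrian with exactly one signal, put

$$P(A=1\mid H)=H,\qquad P(X=1\mid A=1,H)=\frac1{8H},\qquad P(X=1\mid A=0,H)=\frac12.$$

Other pedestrians use fair coins. The four probabilities $P(a,x\mid H)$ are affine in $H$, so the given distributions depend only on the first $m$ moments of $H$.

The query equals $\mathbb E[1/(8H)]$. No polynomial $R$ of degree at most $m$ equals $1/H$ on $m+2$ points, since $HR(H)-1$ would have too many roots. Hence some nonzero signed measure on these points annihilates $1,H,\dots,H^m$ but not $1/H$. Its normalized positive and negative parts are the two required laws of $H$. $\blacksquare$

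**Proof of Theorem 5.2.** We reduce from 3-colorability. Let $J$ be a graph on $\{1,\dots,n\}$. There are two types, hubs and leaves.

A leaf has an unconfounded root attribute $W$, and attributes $Y_1,\dots,Y_n$ that tap its hubs. For each edge $ij$ of $J$ with $i<j$, it has an attribute $X_{ij}$ that causes $Y_i$ and shares a local exogenous variable with $Y_j$. A hub has one attribute $B$, which depends on its own $H$ and on its leaves' $W$.

The target is a hub with leaves $\ell_1,\ell_2,\ell_3$. The query is the law of $B,\ell_1.Y_1,\dots,\ell_1.Y_n$ when every $\ell_1.X_{ij}$ is set to $+1$.

*Suppose $c$ is a proper 3-coloring.* Consider $B$, all instances of $W$, and the variables $\ell_{c(i)}.Y_i$ and $\ell_{c(i)}.X_{ij}$. This set is closed under taking parents. No two of its members share a local exogenous variable, because $c(i)\ne c(j)$ on each edge.

Condition on these $X_{ij}$ being $+1$. The hidden state keeps its law. Given it, $B$ and the chosen $Y_i$ are independent, with the same conditional laws as in the query. So the query is identified.

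*Suppose $J$ is not 3-colorable.* Let $H$ consist of independent uniform signs $a_1,\dots,a_n$. Let each local variable be a pair $(e_{ij},w_{ij})$ as in (3). Give $X_{ij}$ the mean $e_{ij}/2$, and let $W$ be a fair coin. At a leaf with exactly one hub, give $Y_i$ the mean

$$\tfrac12\,a_i\prod_{j>i}\mathbf 1[X_{ij}=+1]\prod_{h<i}w_{hi},$$

where the products run over the neighbors of $i$ in $J$. At a hub with exactly three leaves, give $B$ the mean $\pm\frac12\prod_ia_i$ in $\mathcal M^\pm$. In all other cases these means are zero.

Under the target intervention, $B\prod_i\ell_1.Y_i$ has mean $\pm2^{-n-1}4^{-|E(J)|}$. So the models disagree on the query.

Without intervention, $\mathbb E[w_{ij}\mid X_{ij}]=(1-X_{ij})/4$. Fix an assignment in any skeleton and integrate out the local variables. For an edge $ij$, the factor of $Y_i$ depends on $a_i$ only if $X_{ij}=+1$. The factor of $Y_j$ depends on $a_j$ only if $X_{ij}=-1$. So the indices on which one leaf depends form an independent set of $J$.

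Three independent sets cannot cover $J$. At each hub with three leaves, some $a_i$ therefore occurs only in the factor of $B$. Integrating over it removes the sign. The models agree on every skeleton, and the query is not identifiable. $\blacksquare$
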